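# Learning without Synonyms or Spare Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner remembers only its latest hypothesis. It can nevertheless store extra information, either by choosing among several names for one language, or by conjecturing languages outside the target class. The *class injective* learners of Jain, Moelius & Zilles can do neither: their state is a language of the target class.

We determine how hard it is to tell whether such a learner exists. For uniformly decidable classes presented by arbitrary texts, the problem is $\Sigma^1_2$-complete if learners need not be computable, and $\Pi^1_1$-complete if they must be. Hardness holds already for classes that have no infinite descending chain and have a computable iterative learner with a 1-1 hypothesis space.

We also answer both parts of the open problem of Jain, Moelius & Zilles negatively. There is a class that is iteratively identifiable in a Friedberg numbering, but of which no superclass has a class injective learner, computable or not.

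The picture changes if every datum recurs infinitely often. A non-empty countable class with no infinite descending chain then has a class injective learner, not necessarily computable, if and only if it satisfies Angluin's tell-tale condition.

## 1. Introduction

In Gold's model of language learning [Gol67], a learner reads a *text*, that is, a listing of an unknown language $L\subseteq\mathbb N$, and must eventually settle on a hypothesis for $L$. An *iterative* learner [Wie76] forms each hypothesis from the preceding one and the current datum alone. Two devices let such a learner remember more than this description suggests.

- *Synonyms.* If a language has several names, then the choice of name can record past data.
- *Spare hypotheses.* A language outside the target class is never the right answer, so it is free to serve as a memory state.

Jain, Moelius & Zilles [JMZ13] asked how far iterative learning depends on coding of this kind. Their model **InjIt** forbids synonyms. In its special case **FrIt**, due to Jain & Stephan [JS08], every computably enumerable (ce) set has exactly one name. Their model **ClassInjIt** forbids spare hypotheses as well. The state of the learner is then simply a member of the target class, so the only memory available is what the class itself supplies. We call such a learner *class injective*, whether or not it is computable. Learners whose state is a candidate grammar are also familiar from linguistics [WC80, NB96].

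For example, consider $\{\{0,1\},\{0,2\},\{1,2\}\}$. A learner with spare hypotheses can conjecture the set seen so far. A class injective learner must start somewhere, say at $\{0,1\}$, and must then ignore both $0$ and $1$. It therefore confuses the other two languages. A failure with three languages is also noted by Kleinberg et al. [KMSV26].

Which classes, then, can be learned without either device? For unrestricted learners, Angluin's tell-tale condition characterizes learnability [Ang80]. For the standard computable criteria, learnability is likewise an arithmetical property of a class [Ber14]. One would hope for a comparable condition here.

Our first main result shows that there is none. Every $\Pi^1_1$ set of infinite binary sequences is represented, up to Turing reducibility, by the class injective learners of a uniformly decidable class in **InjIt** (Theorem 3). Hence the existence of such a learner is $\Sigma^1_2$-complete (Corollary 4). In other words, the definition, "there is a learner that succeeds on every text", cannot be logically simplified. Moreover, giving up spare hypotheses can force a learner to compute any prescribed $\Delta^1_2$ set (Corollary 5).

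One might try to recover spare hypotheses by adding them to the class. Problem 13 of [JMZ13] asks whether every class in **InjIt**, or at least in **FrIt**, has a superclass in **ClassInjIt**. Our second main result answers both questions negatively, for a reason unrelated to computability (Theorem 6). We also show that Fulk's prudence theorem [Ful90] fails for iterative learners (Proposition 7).

Our third main result concerns *fat* texts, in which every datum recurs infinitely often. Independent sampling from a distribution with support $L$ yields such a text almost surely. Osherson, Stob & Weinstein [OSW86] showed that, without computability requirements, limited memory is no restriction on fat text. Their learner relies on synonyms. For a finite class, it suffices to run through the languages in an order extending inclusion, as Flammarion et al. [FPP⁺26] observe for automata of bounded size.

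We show that tell-tales suffice for class injective learning from fat text for *every* non-empty countable class without infinite descending chains, and under a weaker condition too (Theorem 10). This applies to all the classes of Theorem 3. The learner need not be computable, but it uses its previous conjecture only through membership questions.

Section 2 fixes notation. Sections 3, 4, and 5 prove the three main results in the order above.

## 2. Preliminaries

We follow the notation of [JMZ13], and refer to [Rog67] for computability theory and the analytical hierarchy.

A *language* is a subset of $\mathbb N$, and $\mathbb N_\#=\mathbb N\cup\{\#\}$. A *text* is an infinite sequence over $\mathbb N_\#$. The *content* of a sequence is the set of numbers occurring in it. A text *for* $L$ is one with content $L$. It is *fat* if each element of $L$ occurs infinitely often. $\mathrm{Seq}(L)$ is the set of finite sequences over $L\cup\{\#\}$. We write $\lambda$ for the empty sequence, $\sigma[i]$ for the prefix of $\sigma$ of length $i$, and $\sigma(i)$ for the entry following that prefix.

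A numbering $(X_j)_{j\in\mathbb N}$ is *effective* if the relation $x\in X_j$ is ce, and *uniformly decidable* if that relation is decidable. A *Friedberg numbering* is a 1-1 effective numbering of all ce sets. $(W_e)_{e\in\mathbb N}$ is the standard numbering of the ce sets. Descending chains are always strictly descending under inclusion.

**Definition 1.**

(a) **[Wie76, JS08, JMZ13]** An *iterative learner* consists of an effective numbering $(X_j)$, an initial index, and a partial computable function mapping an index and an element of $\mathbb N_\#$ to the next index. A class $\mathcal L$ is in **It** if some iterative learner converges, on each text for each $L\in\mathcal L$, to an index for $L$. The class is in **InjIt**, **FrIt**, or **ClassInjIt** if the numbering can be taken to be, respectively, 1-1, Friedberg, or a 1-1 numbering of exactly $\mathcal L$.

(b) A *class injective learner* for $\mathcal L$ consists of an initial state in $\mathcal L$ and an arbitrary function $F:\mathcal L\times\mathbb N_\#\to\mathcal L$. It *succeeds on text* if, on each text for each $L\in\mathcal L$, its state is eventually always $L$. Success *on fat text* is defined likewise.

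A witness for $\mathcal L\in\mathbf{ClassInjIt}$ gives a class injective learner that succeeds on text, once undefined values are filled in arbitrarily.

A *path to* $X$ is a finite sequence that takes the learner from its initial state to $X$. The following is a form of the locking sequence argument [BB75].

**Lemma 2.** Suppose that a class injective learner for $\mathcal L$ succeeds on fat text, and let $X\in\mathcal L$.

(a) Each sequence in $\mathrm{Seq}(X)$ has an extension in $\mathrm{Seq}(X)$ that is a path to $X$.

(b) $F(X,x)=X$ for each $x\in X\cup\{\#\}$.

(c) Suppose that the learner succeeds on text, and that $\sigma,\sigma'$ are paths to $X$. If $\sigma\cdot t$ and $\sigma'\cdot t$ are texts for members of $\mathcal L$, then they are texts for the same member.

*Proof.* Extend the given sequence to a text for $X$ in which every element of $X\cup\{\#\}$ recurs infinitely often. Convergence on this text gives (a) and (b). In (c), the two runs coincide while $t$ is read. □ (**Lemma 2**)

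## 3. The Complexity of Class Injective Learning

A *tree* is a non-empty, prefix-closed set $T$ of finite sequences over $\{0,1\}\times\mathbb N$. We regard its infinite branches as pairs $(\alpha,\beta)\in\{0,1\}^{\mathbb N}\times\mathbb N^{\mathbb N}$. Let
$$P_T=\{\alpha\mid \text{there is no }\beta\text{ such that }(\alpha,\beta)\text{ is a branch of }T\}.$$
By Kleene's normal form theorem, the sets $P_T$ with $T$ decidable are exactly the $\Pi^1_1$ subsets of $\{0,1\}^{\mathbb N}$, uniformly in number parameters [Rog67, Chapter 16].

**Theorem 3.** From a program deciding a tree $T$, one can compute a 1-1, uniformly decidable numbering of a class $\mathcal L_T$ with the following properties. Here, class injective learners are regarded as functions on the indices of that numbering.

(a) $\mathcal L_T\in\mathbf{InjIt}$, and $\mathcal L_T$ has no infinite descending chain.

(b) Each $\alpha\in P_T$ computes a class injective learner for $\mathcal L_T$ that succeeds on text.

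(c) Each class injective learner for $\mathcal L_T$ that succeeds on text computes a member of $P_T$.

The class will contain a large language $U$, and sublanguages of $U$ arranged along $T$. A learner fails if it can be led through the sublanguages along a branch while being shown all of $U$. For each $n$ there are two special elements, and a learner that kept track of both could prevent this. The rest of the class forces the learner to overlook one of the two. Its choices define $\alpha$, and it can then be led along any branch $(\alpha,\beta)$.

*Proof of Theorem 3.* A *node* is a finite sequence $\nu$ of triples $(b_j,s_j,r_j)\in\{0,1\}\times\mathbb N\times\mathbb N$ such that the sequence of pairs $(b_j,s_j)$ is in $T$. The numbers $r_j$ are padding. Fix a computable bijection $c$ from all finite sequences of such triples to $\mathbb N$, such that $c(\lambda)=0$ and proper extensions have larger codes.

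Computably set aside the following pairwise disjoint groups of numbers.

- *Points* $p_{i,j}$, for $j\le i$. The $i$th *block* is $B_i=\{p_{i,0},\dots,p_{i,i}\}$, and $B$ is the set of all points.
- *Markers* $k_0,k_1,\dots$. Let $K_m=\{k_0,\dots,k_m\}$.
- *Bits* $a_{n,b}$, for $n\in\mathbb N$ and $b\in\{0,1\}$. Let $A$ be the set of all bits.
- An infinite set $E_{q,b}$ of *labels* for each record $q$ and each $b\in\{0,1\}$. A *record* is a triple $(\nu,H,D)$, where $\nu$ is a node or $\bot$, and $H\subseteq A$ and $D\subseteq B$ are finite. Let $E$ be the set of all labels.
- A *tag* $z_y$ for each $y$ that is a node or the symbol $*$.

For a node $\nu$, obtain $C_\nu$ from $B$ by deleting one point from each block. From $B_i$ delete $p_{i,c(\mu)}$, where $\mu$ is the longest prefix of $\nu$ with $c(\mu)\le i$. Let $C_*=E$. If $\nu$ has length $n$ and first components $b_0,\dots,b_{n-1}$, let
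$$A_\nu=\{a_{j,1-b_j}\mid j<n\}\cup\{a_{n,0},a_{n,1}\}.$$
Let $v(m)=\lfloor m/4\rfloor$. The class $\mathcal L_T$ consists of the following languages, where $m\ge1$.

- $B$, $\;B\cup\{k_0\}$, and $U=B\cup A\cup\{k_0,k_1,\dots\}$.
- The *node languages* $L_\nu=C_\nu\cup K_{4|\nu|+3}\cup A_\nu$.
- The *scratch languages* $S_{q,m,b}=E_{q,b}\cup K_m\cup\{a_{v(m),b}\}$.
- The *gauge languages* $R_{y,m}=C_y\cup K_m\cup A\cup\{z_y\}$.

Distinct parameters give distinct languages, so listing the parameters gives the required numbering. The node languages are pairwise incomparable. Each scratch language contains only finitely many scratch languages, and the same holds for gauge languages. Hence there is no infinite descending chain.

**Claim 3.1.** Part (b) holds.

*Proof of Claim.* Let $\alpha\in P_T$, and let $A^\alpha=\{a_{n,1-\alpha(n)}\mid n\in\mathbb N\}$. Give each state other than $U$ and the gauge languages a *configuration* $(m,\nu,H,D)$, as follows.

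- $B$ and $B\cup\{k_0\}$ have configuration $(1,\bot,\emptyset,\emptyset)$.
- $L_\nu$ has configuration $(4|\nu|+3,\ \nu,\ A_\nu\cap A^\alpha,\ \emptyset)$.
- $S_{(\nu,H,D),m,b}$ has configuration $(m,\nu,H,D)$.

Regard every node as a proper extension of $\bot$. The learner starts at $B$. In state $X$, it ignores $\#$ and the elements of $X$. On any other input $x$, it follows the first applicable rule.

1. If $X=U$, stay. If $X=R_{y,m}$, go to $R_{y,m'}$ if $x=k_{m'}$, and stay otherwise.
2. If $X=B$ and $x=k_0$, go to $B\cup\{k_0\}$.
3. Let $(m,\nu,H,D)$ be the configuration of $X$. If $x=z_y$, go to $R_{y,m}$. If $x\in E_{q,b}$, go to $S_{q,m,b}$.
4. Otherwise, update this configuration. If $x=k_{m'}$, replace $m$ by $\max(m,m')$. If $x\in A^\alpha$, add $x$ to $H$. If $x\in B$, add $x$ to $D$. Then do the first of the following that applies.
   - If $x\in B$ and $D$ contains a whole block, go to $U$.
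   - Suppose that some node $\mu$ properly extending $\nu$ satisfies
   $$m=4|\mu|+3,\qquad H=A_\mu\cap A^\alpha,\qquad B_i-\{p_{i,c(\mu)}\}\subseteq D\ \text{ for some } i\ge c(\mu).$$
   Go to $L_\mu$ for the such $\mu$ of least code. Call this step a *lock* on $\mu$.
   - Go to $S_{(\nu,H,D),\,m,\,\alpha(v(m))}$.

The search for $\mu$ is finite, since $c(\mu)\le i\le|D|$. So the learner is computable from $\alpha$. Three facts hold on any text for a member of $\mathcal L_T$.

(i) Until $U$ is reached, the parameter $m$ of the state is the maximum of $1$ and the indices of the markers seen. Indeed, a state other than $U$ contains no marker beyond its own $m$.

(ii) Suppose that the target contains no labels. Then, as long as the state has a configuration, $D$ consists of points already seen, and $H$ is exactly the set of elements of $A^\alpha$ seen. For the latter, note that every element of $A^\alpha$ in such a state already lies in its $H$.

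(iii) $U$ is reached only if the target is $U$. For the targets $B$ and $B\cup\{k_0\}$, rule 4 never applies. Any other target, apart from $U$, either contains no points, or contains no labels and no whole block.

We now consider the possible targets. The targets $B$ and $B\cup\{k_0\}$ are clearly identified.

CASE [the target is $R_{y,m}$]. Its only tag is $z_y$. When this tag arrives, the learner moves to some $R_{y,m'}$. By (i), it ends at $R_{y,m}$.

CASE [the target is $S_{q,m,b}$]. Neither $U$ nor a gauge language is reached. Some label arrives after all of $K_m$ has been seen. By (i), the state after that label is $S_{q,m,b}$.

CASE [the target is $L_\pi$]. Suppose that $L_\pi$ is never reached. At a lock on $\mu$, fact (ii) shows that $p_{i,c(\mu)}$ is the point of $B_i$ missing from $C_\pi$. So $\mu$ is a proper prefix of $\pi$. Successive locks are on longer and longer nodes, so there are only finitely many.

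The learner leaves each such $L_\mu$, because $C_\pi-C_\mu$ is infinite. It has left $B$ and $B\cup\{k_0\}$ for good once $k_1$ has arrived. Thus, from some time on, it stays among scratch languages and adds every point it sees to $D$. Eventually $m=4|\pi|+3$, $H=A_\pi\cap A^\alpha$, and $D\supseteq C_\pi\cap B_i$ for some $i\ge c(\pi)$. Another lock then occurs, a contradiction.

CASE [the target is $U$]. Suppose that $U$ is never reached. If there are only finitely many locks, then, as above, the learner eventually stays among scratch languages. Some block is presented entirely after that time, and the learner goes to $U$.

So there are infinitely many locks, and their nodes determine a branch $(\gamma,\beta)$ of $T$. Fix $n$. By (ii), $a_{n,1-\alpha(n)}$ is in $H$ from some time on. It therefore lies in $A_\mu$ for a lock on some $\mu$ with $|\mu|>n$, which means that $\gamma(n)=\alpha(n)$. Hence $\gamma=\alpha$, contradicting $\alpha\in P_T$. □ (**Claim 3.1**)

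**Claim 3.2.** $\mathcal L_T\in\mathbf{InjIt}$.

*Proof of Claim.* All members of $\mathcal L_T$ are infinite. Add one singleton hypothesis for each configuration, keeping the numbering 1-1 and effective. At these hypotheses, ignore only $\#$.

Use the learner above, with $A$ in place of $A^\alpha$, and let the last line of rule 4 go to the singleton for the current configuration. This learner is computable. The verification is the same, with the singletons serving as memory, except that infinitely many locks are now excluded directly. On a text for $U$, the set $H$ eventually contains both $a_{0,0}$ and $a_{0,1}$, whereas $A_\mu$ contains both only if $\mu=\lambda$. □ (**Claim 3.2**)

For part (c), fix a class injective learner $F$ for $\mathcal L_T$ that succeeds on text. Its initial state cannot contain $k_0$, since otherwise it would confuse $B$ with $B\cup\{k_0\}$. So its initial state is $B$. For $m\ge2$, let $Y_m=F(B,k_m)$.

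**Claim 3.3.** For all $m\ge2$, with at most one exception, $Y_m$ contains $a_{v(m),0}$ or $a_{v(m),1}$.

*Proof of Claim.* We apply Lemma 2(c) three times.

First, the $Y_m$ are distinct. If $Y_m=Y_{m'}$ with $m<m'$, continue the paths $k_m$ and $k_{m'}$ by a text for $R_{*,m'-1}$. This gives texts for $R_{*,m'-1}$ and $R_{*,m'}$, a contradiction. So, with at most one exception, $Y_m\ne B\cup\{k_0\}$. Consider such an $m$.

Second, $k_{m+1}\notin Y_m$. Otherwise, $k_m$ and $k_m\cdot k_{m+1}$ are both paths to $Y_m$, and continuing them by a text for $R_{*,m}$ gives a contradiction.

Third, $k_m\in Y_m$. Suppose not. Then some path $\sigma$ to $Y_m$ lies in $\mathrm{Seq}(R_{y,m-1})$ for some $y$. Indeed, if $Y_m=B$, take $\sigma=\lambda$. Otherwise, $Y_m$ is a node, scratch, or gauge language whose markers lie in $K_{m-1}$. It is then a subset of some $R_{y,m-1}$, and Lemma 2(a) gives $\sigma$. Continuing $\sigma$ and $k_m$ by a text for $R_{y,m-1}$ gives a contradiction.

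Thus the largest index of a marker in $Y_m$ is $m$. Every member of $\mathcal L_T$ with this property contains $a_{v(m),0}$ or $a_{v(m),1}$. □ (**Claim 3.3**)

Using $F$, we can therefore compute, for each $n$, some $m_n\in\{4n+2,4n+3\}$ and $\alpha(n)\in\{0,1\}$ such that $a_{n,\alpha(n)}\in Y_{m_n}$.

**Claim 3.4.** $\alpha\in P_T$.

*Proof of Claim.* Suppose that $(\alpha,\beta)$ is a branch of $T$. We construct nodes $\nu_n$ of length $n$ along this branch, and sequences $w_n\in\mathrm{Seq}(L_{\nu_n})$, such that $w_0\cdots w_n$ is a path to $L_{\nu_n}$. Let $\nu_0=\lambda$, and obtain $w_0$ from Lemma 2(a).

Given $\nu_n$, let $a=a_{n,\alpha(n)}$, and let $t$ be a text for $L_{\nu_n}-\{a\}$. Then $k_{m_n}\cdot a\cdot t$ is a text for $L_{\nu_n}$, and the learner ignores its only occurrence of $a$. Hence some prefix $\rho$ of $k_{m_n}\cdot t$ is a path to $L_{\nu_n}$. Let
$$\nu_{n+1}=\nu_n\cdot(\alpha(n),\beta(n),r),$$
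where $r$ is so large that $c(\nu_{n+1})$ exceeds the index of every block meeting the content of $\rho$.

The sets $C_{\nu_n}$ and $C_{\nu_{n+1}}$ agree on those blocks. Also, $a$ is the only bit or marker in $L_{\nu_n}-L_{\nu_{n+1}}$. So $\rho\in\mathrm{Seq}(L_{\nu_{n+1}})$. By Lemma 2(a), some $w_{n+1}\in\mathrm{Seq}(L_{\nu_{n+1}})$ takes the learner from $L_{\nu_n}$ to $L_{\nu_{n+1}}$. It does so however $L_{\nu_n}$ was reached, which completes the construction.

Write $c_n=c(\nu_n)$. Let $u$ list the points $p_{i,0}$ with $i<c_1$. Let $u_n$ list the following finitely many elements of $L_{\nu_n}$:

- the bit $a_{n,\alpha(n)}$;
- the points $p_{i,c_{n+1}}$ with $c_{n+1}\le i<c_{n+2}$;
- all elements of $L_{\nu_n}$ that are at most $n$.

Consider
$$t^*=u\cdot w_0\cdot u_0\cdot w_1\cdot u_1\cdots.$$
Its content is a subset of $U$. Every element of $U$ not covered by $u$ or by the first two items lies in $L_{\nu_n}$ for all large $n$, and is thus covered by the third item. So $t^*$ is a text for $U$.

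The learner ignores $u$ in state $B$, and ignores $u_n$ in state $L_{\nu_n}$. It therefore passes through every $L_{\nu_n}$ on $t^*$, and does not converge. This is a contradiction. □ (**Claim 3.4**)

□ (**Theorem 3**)

In the next result, a class is given by a program that decides a numbering of it.

**Corollary 4.** For uniformly decidable classes:

(a) having a class injective learner that succeeds on text is $\Sigma^1_2$-complete;

(b) belonging to **ClassInjIt** is $\Pi^1_1$-complete.

Both hardness results hold under many-one reductions that produce only classes in **InjIt** with no infinite descending chain.

*Proof.* Property (a) says that there is a function on indices that respects equality of languages and converges correctly on all texts. Apart from the two function quantifiers, this statement is arithmetical. So it is $\Sigma^1_2$. In (b), the learner and its numbering are given by programs, so the property is $\Pi^1_1$.

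Every $\Sigma^1_2$ set has the form $\{n\mid P_{T_n}\ne\emptyset\}$ for uniformly decidable trees $T_n$. Theorem 3 then gives hardness in (a).

For a $\Pi^1_1$ set, choose trees that place no constraint on $\alpha$. Then $P_{T_n}$ is $\{0,1\}^{\mathbb N}$ if $n$ is in the set, and is empty otherwise. In the first case, Theorem 3(b) gives a computable learner. In the second, Theorem 3(c) excludes all learners. □ (**Corollary 4**)

Thus no $\Pi^1_2$ condition, and in particular no arithmetical condition in the style of tell-tales, is equivalent to property (a).

**Corollary 5.** For each $\Delta^1_2$ set $Z\subseteq\mathbb N$, there is a uniformly decidable class in **InjIt** that has class injective learners succeeding on text, all of which compute $Z$.

*Proof.* The statement $X=Z$ is $\Sigma^1_2$ in $X$. So it is equivalent to $(\exists Y)[X\oplus Y\in P_T]$ for some decidable tree $T$. This $P_T$ is non-empty, and all its members compute $Z$. Apply Theorem 3. □ (**Corollary 5**)

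## 4. Class Injective Superclasses and Prudence

Adding spare hypotheses to a class obliges the learner to identify them too. This section shows that the obligation can be impossible to meet. The first result settles both parts of [JMZ13, Problem 13]. As in [JMZ13, Theorem 22], two disjoint infinite languages are used to make a learner overlook data.

**Theorem 6.** There is a uniformly decidable class $\mathcal K\in\mathbf{FrIt}$ such that no class containing $\mathcal K$ has a class injective learner that succeeds on text.

*Proof.* Let $G=3\mathbb N$, $G'=3\mathbb N+1$, and $Z=G\cup G'$. Call the elements of $3\mathbb N+2$ *tags*. An unordered pair of finite subsets of $Z$ is *split* if its members differ both on $G$ and on $G'$. Fix a computable bijection between tags and split pairs. Let $\mathcal K$ consist of:

- $G$ and $G'$;
- $A\cup\{z\}$ and $B\cup\{z\}$, for each split pair $\{A,B\}$ with tag $z$;
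- $Z\cup C$, for each finite set $C$ of at least two tags.

This class is uniformly decidable.

**Claim 6.1.** No $\mathcal L\supseteq\mathcal K$ has a class injective learner that succeeds on text.

*Proof of Claim.* Suppose otherwise. If two sequences in $\mathrm{Seq}(Z)$ are paths to the same state, then their contents do not form a split pair. For if they did, appending the tag of the pair, followed by pauses, would contradict Lemma 2(c).

Let $\sigma\in\mathrm{Seq}(G)$ be a path to $G$, and let $\sigma'\in\mathrm{Seq}(G')$ be a path to $G'$. Let $Y$ be the state reached by $\sigma\cdot\sigma'$.

Suppose that $Y$ contains a tag $z$. Choose two other tags $z_1,z_2$, and continue both $\sigma\cdot\sigma'$ and $\sigma\cdot\sigma'\cdot z$ by a text for $Z\cup\{z_1,z_2\}$. This contradicts Lemma 2(c). So $Y\subseteq Z$.

Since $Y\in\mathcal L$, there is a path $\tau\in\mathrm{Seq}(Y)$ to $Y$. Choose $g\in G$ not occurring in $\tau$. Then $\sigma\cdot g\cdot\sigma'$ is also a path to $Y$. The contents of these two paths differ on $G$, so they agree on $G'$. Hence $\sigma'\in\mathrm{Seq}(Y)$.

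By Lemma 2(a), some $\sigma'\cdot\tau'\in\mathrm{Seq}(Y)$ is a path to $Y$. Choose $h\in G$ and $h'\in G'$ that occur in none of $\sigma,\sigma',\tau'$. Then
$$\sigma\cdot h\cdot\sigma'\qquad\text{and}\qquad\sigma'\cdot h'\cdot\tau'$$
are paths to $Y$ whose contents form a split pair. This is a contradiction. □ (**Claim 6.1**)

Let $\mathcal H$ consist of $\mathcal K$ and the spare hypotheses $\{2,3n+5\}$, for $n\in\mathbb N$.

**Claim 6.2.** An iterative learner identifies $\mathcal K$ using a 1-1 effective numbering of $\mathcal H$.

*Proof of Claim.* The learner starts at a spare hypothesis. Suppose that the first number it sees is in $G$; the case of $G'$ is symmetric. Until a tag arrives, it ignores $G$ and records the set $S$ of elements of $G'$ seen. It conjectures $G$ while $S=\emptyset$. Afterwards it uses a spare hypothesis coding $S$ and which of the two cases applies. If the first number is a tag, it proceeds as in the case of $G$, with $S=\emptyset$.

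Let $z$ be the first tag. Name the members of its pair so that $B\cap G'\not\subseteq A$. The learner conjectures $A\cup\{z\}$ if $S\subseteq A$, and $B\cup\{z\}$ otherwise. At either conjecture, an element of $Z$ outside that conjecture causes a switch to the other one. Once two distinct tags have appeared, the learner conjectures $Z\cup C$, where $C$ is the set of tags seen.

Only targets with exactly one tag need comment. If the target is $A\cup\{z\}$, then the first conjecture after $z$ is right. If the target is $B\cup\{z\}$ and that conjecture is wrong, then $S\subseteq A$. An element of $(B\cap G')-A$ is then still to come, so the learner switches. □ (**Claim 6.2**)

**Claim 6.3.** The ce sets outside $\mathcal H$ have a 1-1 effective numbering.

*Proof of Claim.* We use Kummer's method [Kum90]. Let $\mathcal B=\{\{0,\dots,2n\}\mid n\ge3\}$, which is disjoint from $\mathcal H$. Let $\mathcal A$ consist of the ce sets outside $\mathcal H\cup\mathcal B$. Whether a given finite set is in $\mathcal A$ is decidable, and $\emptyset\in\mathcal A$.

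We first number $\mathcal A$, allowing repetitions. The statement "$W_e$ is not an infinite member of $\mathcal H$" is a Boolean combination of $\Pi^0_2$ statements, and hence is $\Sigma^0_3$. So there is a computable $f$ such that it holds exactly when some $W_{f(e,n)}$ is infinite.

For $l\le|W_e|$, let $W_e^{(l)}$ consist of the first $l$ elements enumerated in $W_e$. Let $V_{e,n}$ be the union of those $W_e^{(l)}$ that lie in $\mathcal A$ and have $l\le|W_{f(e,n)}|$. If $V_{e,n}$ is finite, then it is in $\mathcal A$. If it is infinite, then it equals $W_e$ and $W_{f(e,n)}$ is infinite, so again it is in $\mathcal A$.

Conversely, let $W_e\in\mathcal A$ be infinite. Only finitely many $W_e^{(l)}$ lie in $\mathcal H$, because the spare hypotheses have size two and each tag belongs to just two finite members of $\mathcal K$. The members of $\mathcal B$ have odd size. So $W_e^{(l)}\in\mathcal A$ for all large even $l$, and $W_e=V_{e,n}$ for some $n$. Adding the finite members of $\mathcal A$ gives an effective numbering $(V_i)$ of $\mathcal A$.

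The statement "$i$ is the least index of $V_i$" is $\Sigma^0_2$. Write it as $(\exists n)(\forall s)R(i,n,s)$, with $R$ decidable and with at most one witness $n$ for each $i$. (Let $n$ code the least witness in any such representation, together with the least refutations of all smaller candidates.)

For each $(i,n)$, start a set that copies $V_i$. If $R(i,n,s)$ ever fails, stop copying, and extend the finite set obtained to a member of $\mathcal B$ not yet used. At each stage, also start a set equal to the least unused member of $\mathcal B$. Every member of $\mathcal A\cup\mathcal B$ is produced exactly once. □ (**Claim 6.3**)

Interleaving the numberings of Claims 6.2 and 6.3 gives a Friedberg numbering in which $\mathcal K$ is iteratively identified. □ (**Theorem 6**)

A learner is *prudent* if it identifies every language that it conjectures. Fulk [Ful90] proved that computable learners in Gold's model can always be made prudent. The conjectures of a computable learner form a class with an effective numbering. So the next result shows that Fulk's theorem fails for iterative learners, even if synonyms are allowed.

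**Proposition 7.** There is a class $\mathcal P\in\mathbf{It}$ such that no superclass of $\mathcal P$ having an effective numbering is in **It**.

*Proof.* Use Cantor's pairing function, so that $\langle e,x\rangle\ge e$. Let $J_m=\{1\}\cup\{0,2,\dots,2m\}$, and let
$$L_e=J_e\cup\{2\langle e,x\rangle\mid x\in W_e\},\qquad \mathcal P=\{2\mathbb N\}\cup\{L_e\mid W_e\text{ is infinite}\}.$$
An iterative learner conjectures $2\mathbb N$ until it sees $1$. Afterwards it conjectures $L_e$ for the largest $e$ such that some $2\langle e,x\rangle$ has been seen since, with $e=0$ by default. This identifies $\mathcal P$.

Let $(X_j)$ be an effective numbering of a superclass of $\mathcal P$. We claim that, for each $m$, some finite $X_j$ satisfies
$$J_m\subseteq X_j\subseteq\{1\}\cup2\mathbb N.$$
Suppose that this fails for $m$. Enumerate as $j_0,j_1,\dots$ the indices $j$ with $J_m\subseteq X_j$. By the recursion theorem, choose $e\ge m$ such that $W_e$ is built as follows. At stage $s$, wait for some $y_s\in X_{j_s}$ outside the current finite part of $L_e$. One exists by our supposition. Then put into $W_e$ a new $x$ with $2\langle e,x\rangle>y_0,\dots,y_s$. Now $L_e\in\mathcal P$ and $J_m\subseteq L_e$, but $L_e$ differs from every $X_{j_s}$. This contradiction proves the claim.

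An iterative learner that identifies $2\mathbb N$ ignores all even numbers after some $\sigma\in\mathrm{Seq}(2\mathbb N)$. By the claim, two distinct finite members of the superclass contain $1$ and the content of $\sigma$, and have no other odd element. Present each of them as $\sigma$, then its even elements, then $1$, then pauses. The learner cannot identify both. □ (**Proposition 7**)

## 5. Class Injective Learning from Fat Text

The lower bounds above exploit data that are overlooked and never shown again. We now consider texts in which everything recurs. No computability is assumed in this section.

**Definition 8.** **[Ang80]** A class $\mathcal L$ satisfies the *tell-tale condition* if each $L\in\mathcal L$ has a finite subset $D$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$.

**Definition 9.** A *cell* of $\mathcal L$ is a non-empty class of the form $\{L\in\mathcal L\mid P\subseteq L,\ L\cap N=\emptyset\}$, where $P$ and $N$ are finite.

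The initial state of a successful class injective learner must be minimal under inclusion; this is the obstacle in [JMZ13, Theorem 12]. The next theorem shows that, when all cells are considered together, this obstacle and Angluin's are the only ones. Related assumptions on minimal languages appear in the study of M-finite thickness [AJS99].

**Theorem 10.** For a non-empty countable class $\mathcal L$, the following are equivalent.

(a) $\mathcal L$ satisfies the tell-tale condition, and each cell has a minimal member.

(b) Each cell, including $\mathcal L$ itself, has a class injective learner that succeeds on fat text.

Under (a), the learner for $\mathcal L$ can be chosen with two further properties.

(i) Each $L\in\mathcal L$ has a finite sequence $\tau_L$ over $L$ such that every sequence in $\mathrm{Seq}(L)$ having $\tau_L$ as a subsequence is a path to $L$.

(ii) At each step, the learner asks finitely many membership questions about its previous conjecture. From the answers and the datum, it decides either to keep that conjecture or to adopt a specified member of $\mathcal L$.

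The proof arranges $\mathcal L$ in a tree according to least counterexamples, a device familiar from query learning [IJ91]. The learner does not know whether a counterexample is least. However, it can recover its position in the tree from its conjecture alone, and backtrack when a smaller counterexample arrives.

*Proof of Theorem 10.* Assume (b). By Lemma 2(b), a learner in state $X$ stays there on data from any subset of $X$. So the initial state of a learner for a cell is minimal in that cell. For the same reason, the content of any path to $L$ in $\mathrm{Seq}(L)$ is a tell-tale for $L$. This gives (a).

Assume (a). Since cells inherit (a), it suffices to construct a learner for $\mathcal L$. Fix an enumeration of $\mathcal L$.

We define classes $\mathcal V_\sigma$ for finite sequences $\sigma$ of numbers, starting with $\mathcal V_\lambda=\mathcal L$. Call $\sigma$ an *address* if $\mathcal V_\sigma$ is defined and non-empty. In that case $\mathcal V_\sigma$ will be a cell, and we choose a minimal member $H_\sigma$ of it as follows.

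- If $|\sigma|$ is odd, or $\mathcal V_\sigma$ has just one member, take the first minimal member in the enumeration.
- Otherwise, let $d_\sigma$ be the least number on which members of $\mathcal V_\sigma$ disagree. Take a minimal member of the cell $\{L\in\mathcal V_\sigma\mid d_\sigma\notin L\}$. It is also minimal in $\mathcal V_\sigma$.

For each $x$, let
$$\mathcal V_{\sigma\cdot x}=\{L\in\mathcal V_\sigma\mid x=\min(L-H_\sigma)\}.$$
This class is empty or a cell. By minimality of $H_\sigma$, these classes partition $\mathcal V_\sigma-\{H_\sigma\}$. In particular, distinct addresses receive distinct languages.

**Claim 10.1.** Each $L\in\mathcal L$ equals $H_\tau$ for some address $\tau$.

*Proof of Claim.* Otherwise, $L\in\mathcal V_\sigma$ for all $\sigma$ along an infinite branch of addresses, and none of these classes is a singleton.

Consider a step from $\sigma$ to $\sigma\cdot x$ on this branch, with $|\sigma|$ even. Then $x\ge d_\sigma$. If $x=d_\sigma$, all members of $\mathcal V_{\sigma\cdot x}$ contain $d_\sigma$. If $x>d_\sigma$, none does. So the numbers $d_\sigma$ increase strictly along the branch.

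Eventually, therefore, all members of $\mathcal V_\sigma$ contain a fixed tell-tale for $L$, and $L$ is minimal in $\mathcal V_\sigma$. From then on, each odd step removes a language that precedes $L$ in the enumeration. This cannot happen infinitely often. □ (**Claim 10.1**)

The learner starts at $H_\lambda$. In state $X$, it ignores $x\in X\cup\{\#\}$. On any other $x$, it sets $\rho=\lambda$ and proceeds as follows.

1. Let $y=\min\big((X\cup\{x\})-H_\rho\big)$.
2. If $y\ne x$, replace $\rho$ by $\rho\cdot y$ and return to step 1.
3. If $y=x$, conjecture $H_{\rho\cdot x}$ if $\rho\cdot x$ is an address, and keep $X$ otherwise.

Suppose that $X=H_\sigma$. For each proper prefix $\rho$ of $\sigma$, we have $\min(X-H_\rho)=\sigma(|\rho|)$. So the procedure follows $\sigma$, and stops at the shortest prefix $\rho$ such that
$$x\notin H_\rho\quad\text{and}\quad\big[\rho=\sigma\ \text{ or }\ x<\sigma(|\rho|)\big].\tag{1}$$
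Such a prefix exists because $x\notin H_\sigma$. This proves (ii).

For (i), let $L=H_\tau$, and suppose that all input numbers come from $L$. Then all entries of the current address $\sigma$ lie in $L$. Suppose that $\sigma$ extends $\tau[k]$.

For $i<k$, no $x\in L$ satisfies (1) at $\rho=\tau[i]$, because $\tau(i)=\min(L-H_{\tau[i]})$. Hence all later addresses also extend $\tau[k]$.

Now let $k<|\tau|$, and suppose that $x=\tau(k)$ arrives while $\sigma$ does not yet extend $\tau[k+1]$. Either $\sigma=\tau[k]$, or $\sigma(k)$ is an element of $L-H_{\tau[k]}$ larger than $x$. In both cases $x\notin H_\sigma$; in the second, this is because $\sigma(k)=\min(H_\sigma-H_{\tau[k]})$. So the procedure runs and stops at $\tau[k]$, and the new address is $\tau[k+1]$.

Thus, once $\tau$ has occurred as a subsequence, the address extends $\tau$. It cannot be a proper extension, since its next entry would lie in $L-H_\tau=\emptyset$. This proves (i), with $\tau_L=\tau$. Every fat text for $L$ has $\tau$ as a subsequence, so the learner succeeds on fat text. □ (**Theorem 10**)

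Property (i) also gives a rate of convergence. Suppose that data are drawn independently from a distribution with support $L$. Let $k=|\tau_L|\ge1$, and let $p$ be the least probability of an entry of $\tau_L$. Splitting the data into $k$ runs shows that the state after $n$ draws is wrong with probability at most $k(1-p)^{\lfloor n/k\rfloor}$.

**Corollary 11.** Let $\mathcal L$ be non-empty and countable.

(a) If $\mathcal L$ has no infinite descending chain, then it has a class injective learner that succeeds on fat text if and only if it satisfies the tell-tale condition.

(b) Every non-empty subclass of $\mathcal L$ has such a learner if and only if $\mathcal L$ satisfies the tell-tale condition and has no infinite descending chain.

*Proof.* Necessity of tell-tales was shown above, and they pass to subclasses. Without infinite descending chains, every non-empty subclass has a minimal member, so Theorem 10 applies. An infinite descending chain is a subclass with no minimal member, and thus with no possible initial state. □ (**Corollary 11**)

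The assumption on chains in part (a) cannot be replaced by the existence of a least language.

**Example 12.** Let $\mathcal L$ consist of $\emptyset$, $\mathbb N$, and, for $n\ge2$,
$$X_n=2\mathbb N\cup\{n,n+1,\dots\},\qquad X'_n=(2\mathbb N+1)\cup\{n,n+1,\dots\}.$$
A tell-tale for a non-empty member consists of its least even and its least odd element.

Suppose that a class injective learner for $\mathcal L$ succeeds on fat text. It starts at $\emptyset$. A shortest path to $\mathbb N$ never returns to $\emptyset$, and contains no ignored input. Say that its first input is even; the other case is symmetric.

No path of even numbers ends at $\mathbb N$ or at some $X_n$, since the learner would then fail on a smaller $X_m$. So, while the inputs are even, the state is some $X'_n$. That state ignores all odd numbers, so the next input is even again. The path therefore never reaches $\mathbb N$, a contradiction.

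**Remark 13.** Jain, Moelius & Zilles ask whether it is a coding trick to extract negative information from a hypothesis. Theorem 10(ii) shows that such information can be put to full use with no syntax at all. It also cannot be dispensed with.

Indeed, the class $\{\emptyset\}\cup\{\mathbb N-\{y\}\mid y\in\mathbb N\}$ satisfies Theorem 10(a). Suppose that it is identified from fat text by an update rule that is monotone in the previous conjecture, as every enumeration operator is. Then some $\tau\in\mathrm{Seq}(\mathbb N-\{0\})$ leads from $\emptyset$ to $\mathbb N-\{0\}$. Choose $y\ne0$ not occurring in $\tau$. As in Lemma 2(b), $\tau$ leads from $\mathbb N-\{y\}$ to itself. Monotonicity, applied as in [JMZ13, Lemma 19], gives $\mathbb N-\{0\}\subseteq\mathbb N-\{y\}$, which is false.

## 6. Conclusion

Whether a class can be learned without synonyms and spare hypotheses depends sharply on whether data recur. On arbitrary texts, the question is $\Sigma^1_2$-complete for uniformly decidable classes and unrestricted learners (Corollary 4), and enlarging the class need not help (Theorem 6). On fat texts, for countable classes without infinite descending chains, it reduces to Angluin's condition (Corollary 11). The hard classes of Theorem 3 have tell-tales and no such chains, so both phenomena occur in the same family of examples.

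Two questions are not settled here. First, we have no characterization of class injective learnability from fat text for a single class in which some cells lack minimal members. Second, we have not determined the exact complexity of having *some superclass* with a class injective learner that succeeds on text.
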